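# The Exact Price of Identical Sensors in Decentralized Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel detection networks are usually designed with the same decision rule at every sensor. The largest factor by which this restriction can raise the error probability is determined, over all observation distributions. For $K$ one-bit sensors it is exactly $\binom{K}{\lfloor K/2\rfloor}$, for every prior and for the minimax risk. For deterministic rules at error level $\varepsilon$, its logarithm is asymptotic to $K\log\frac{2}{1+\varepsilon^{2/K^2}}+\log\min\{K,\log(1/\varepsilon)\}$, however $K$ and $1/\varepsilon$ grow. The worst case over all network sizes is therefore $\exp\big((0.5698\ldots+o(1))\sqrt{\log(1/\varepsilon)}\big)$. For arbitrary message alphabets, one additional identical sensor reduces the loss to a logarithmic factor, and the exponent of the logarithm is optimal.

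**Index Terms:** Distributed detection, data fusion, identical decision rules, minimax testing, sensor networks.

## I. Introduction

In decentralized detection, several sensors quantize their observations and a fusion center chooses a hypothesis from the resulting messages [1], [2]. Joint optimization of the local rules is a nonconvex problem whose dimension grows with the network. When the observations are independent and identically distributed, designers therefore tend to give all sensors the same rule. For one-bit messages, only one local test and one counting threshold then remain to be chosen.

This simplification can be strictly suboptimal [3], [4], although it is lossless in special cases such as two Gaussian sensors [5]. Its main justification is asymptotic. Tsitsiklis [3] proved that identical rules attain the optimal error exponent; see [6] for a recent treatment. Chen and Papamarcou [7] showed that, for a fixed pair of mutually absolutely continuous distributions, even the ratio of the Bayes errors stays bounded as the network grows. Their constant depends on the distributions.

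Gül and Zoubir [8] proposed to judge a design restriction by its maximum loss over all distributions. They carried this out for minimax decision making and for majority voting, with identical rules as a standing assumption. Gül [9] later examined that assumption itself, reducing the maximum loss to finite-dimensional problems that are solved numerically.

The analytical guarantees that hold for all distributions are coarse. The Bhattacharyya bounds [10] imply that identical sensors achieve error $\sqrt R$ whenever unrestricted sensors achieve $R$. Kazemi, Pensia and Jog [11] proved that, for small target errors, $4K+1$ identical sensors can replace $K$ arbitrary ones, even sequentially interacting ones. These results do not say how large the loss can actually be.

In this paper the maximum ratio of error probabilities is found exactly for every number of one-bit sensors. It grows exponentially with $K$, so the constant in [7] cannot be made independent of the distributions. The joint dependence on $K$ and the error level is then determined. This replaces the guarantee $\sqrt R$ by $R\exp\big((c_*+o(1))\sqrt{\log(1/R)}\big)$, with the best constant $c_*$. It is also shown that $K+1$ identical sensors always achieve $4eR\log(e/R)$, whatever the message alphabet.

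Section II defines the problem. Section III treats a given number of sensors, and Section IV the effect of one additional sensor. Section V derives the loss at a given error probability and gives generalizations. Section VI concludes, and the remaining proofs are in Appendices A–D.

## II. Problem Definition

Under hypothesis $\mathcal H_j$, $j\in\{0,1\}$, the observations $Y_1,\dots,Y_K$ have distribution $P_j$. Sensor $i$ sends a finite-valued message $u_i=\phi_i(Y_i)$, whose distribution is denoted by $P_{ji}$. A fusion rule $\gamma(u_1,\dots,u_K)\in\{0,1\}$ has false alarm probability $\alpha$ and miss probability $\beta$. Logarithms are natural.

### A. Minimum error probability and minimax risks

For a prior $\pi=(\pi_0,\pi_1)$ with positive entries, the risk of the network is

$$
R=\min_\gamma(\pi_0\alpha+\pi_1\beta)=\sum_u\min\Big\{\pi_0\prod_iP_{0i}(u_i),\ \pi_1\prod_iP_{1i}(u_i)\Big\}.
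$$

Let $R_K(\pi)$ be its infimum over all decision rules, and let $R_K^{\rm id}(\pi)$ be its infimum subject to $\phi_1=\dots=\phi_K$. The argument $\pi$ is omitted for equal priors. As in [8], the minimax risks are those at the least favorable prior:

$$
\bar R_K=\sup_\pi R_K(\pi),\qquad \bar R_K^{\rm id}=\sup_\pi R_K^{\rm id}(\pi).
$$

With or without the superscript,

$$
2\min(\pi_0,\pi_1)R_K\le R_K(\pi)\le\bar R_K\le2R_K. \tag{1}
$$

### B. Assumptions

**Assumption II.1.** The observations are independent under each hypothesis. No condition is placed on $P_0$ and $P_1$.

**Assumption II.2.** The decision rules are deterministic. Messages have one bit, except in Sections IV and V-B.

Local randomization is included by appending an independent uniform variable to each observation, which makes $P_0,P_1$ atomless. Conversely, by Lyapunov's convexity theorem, randomization gives no new one-bit rules when $P_0,P_1$ are atomless. Examples with atomless distributions thus remain valid if the identical sensors may randomize.

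### C. One-bit networks

A one-bit rule is described by its operating point $(p,m)$, consisting of its local false alarm and miss probabilities. The messages can be labeled so that $p+m\le1$. A message pattern is identified with the set $S$ of sensors sending 1, and $Z=|S|$. Three elementary facts will be used.

**(F1)** The likelihood ratio increases with $S$, so an optimal $\gamma$ can be chosen monotone. Consequently, decreasing any $p_i$ or $m_i$ cannot increase the risk.

**(F2)** For identical rules, an optimal $\gamma$ is a threshold on $Z$. For each $j$ it equals 1 on $\{Z\ge j\}$ or 0 on $\{Z\le j\}$. Hence

$$
R\ge\min\{\pi_0P_0[Z\ge j],\ \pi_1P_1[Z\le j]\}.
$$

**(F3)** Let $v,v'$ be operating points with positive false alarm probabilities. There are atomless $P_0,P_1$ for which both points are attainable and $R_K^{\rm id}(\pi)$ is the infimum over the points $(1-x)v+xv'$, $0\le x\le1$.

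To see this, let $r$ be the lower boundary of the convex hull of $(0,1),v,v',(1,0)$. Take densities $1$ and $-r'$ on $[0,1]$. The attainable points with $p+m\le1$ form exactly this hull. Each is obtained from a point of the segment $[v,v']$ by sometimes replacing the message with a constant, which cannot reduce the risk.

### D. Objectives

The aim is to maximize the loss due to identical rules over all $(P_0,P_1)$ in three situations:

- only the number of sensors is given;
- the identical network may use one more sensor;
- both the number of sensors and the error level are given.

## III. The Maximum Loss for a Given Number of Sensors

Write $N_K=\binom K{\lfloor K/2\rfloor}$. The extremal distributions are supplied by the following proposition, proved in Appendix A.

**Proposition III.1.** There is a function $\xi(z)$, tending to zero as $z\to\infty$, with the following property. Let $K\ge2$ and $\delta=e^{-zK^2}$, where $z$ exceeds an absolute constant. Then some atomless $P_0,P_1$ satisfy, for all priors,

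$$
R_K^{\rm id}(\pi)\ge\min(z\pi_0,\pi_1)\,\delta e^{-K\xi(z)},\qquad
R_K(\pi)\le\Big(\frac{\pi_0}z+\pi_1\Big)\frac{\delta e^{K\xi(z)}}{N_K}.
$$

**Theorem III.2.** For all $K$, $\pi$, $P_0$ and $P_1$, it holds that $R_K^{\rm id}(\pi)\le N_KR_K(\pi)$. Moreover, for every $K$ and $\pi$,

$$
\sup_{P_0,P_1}\frac{R_K^{\rm id}(\pi)}{R_K(\pi)}=\sup_{P_0,P_1}\frac{\bar R_K^{\rm id}}{\bar R_K}=\binom K{\lfloor K/2\rfloor}.
$$

The suprema are over pairs with positive risk, and they are unchanged if only atomless pairs are allowed.

*Proof.* Consider any network. Replace each operating point by a coordinatewise minimal operating point of the network lying below it. By (F1), the risk does not increase. The sensors can now be ordered so that

$$
p_1\ge\dots\ge p_K,\qquad m_1\le\dots\le m_K.
$$

Let $\gamma$ be an optimal monotone rule. If it is constant, identical sensors do equally well. Otherwise let $k$ be the smallest index with $\gamma(\{1,\dots,k\})=1$. The decision is 1 whenever sensors $1,\dots,k$ all send 1. It is 0 whenever sensors $k,\dots,K$ all send 0. Thus

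$$
\alpha\ge p_1\cdots p_k\ge p_k^k,\qquad \beta\ge m_k\cdots m_K\ge m_k^{K-k+1}.
$$

Give every sensor the rule $\phi_k$, and decide 1 when $Z\ge k$. By the union bound, the new error probabilities satisfy

$$
\alpha'\le\binom Kkp_k^k\le N_K\alpha,\qquad \beta'\le\binom K{k-1}m_k^{K-k+1}\le N_K\beta.
$$

This proves the upper bound for each prior, and hence for the minimax risk.

Sharpness is trivial for $K=1$. For $K\ge2$, let $z\to\infty$ in Proposition III.1. The ratio then tends to $N_K$ for each fixed prior. For the minimax ratio, bound the numerator using $\pi_0=1/(z+1)$, and note that the denominator is at most $\delta e^{K\xi(z)}/N_K$. ∎

*Remark III.1.* The maximum loss is a factor of 2 for two sensors and 252 for ten. Excluding point masses of the likelihood ratio, as in [8], changes nothing. They can be removed from the densities in (F3) by an arbitrarily small perturbation, and for fixed $K$ all risks are continuous in total variation.

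## IV. The Maximum Loss with One Additional Sensor

In this section the message alphabets are arbitrary finite sets. Only the message distributions matter, so the rules may also include noisy links or privacy mechanisms. For $0<s<1$, define

$$
M_i(s)=\sum_uP_{0i}(u)^{1-s}P_{1i}(u)^s,\quad M(s)=\prod_iM_i(s),\quad \mu(s)=\min_iM_i(s),\quad c_s=\pi_0^{1-s}\pi_1^s.
$$

The next lemma combines the classical tilting method [12], [13] with the Efron–Stein inequality [14]. The latter states that a function $f$ of independent blocks of variables satisfies

$$
\operatorname{Var}f\le\sum_B\mathbb E\operatorname{Var}(f\mid\text{variables outside }B).
$$

**Lemma IV.1.** Every network with risk $R$ satisfies

$$
\inf_{0<s<1}c_sM(s)\mu(s)\le4R\min\{K,\ e\log(e/R)\}.
$$

This also holds for positive weights with $\pi_0+\pi_1\le1$.

*Proof.* All message probabilities may be assumed positive. Indeed, mixing them with the uniform distribution, with weight $\lambda$, gives affinities at least $(1-\lambda)M_i(s)$, and the risk converges as $\lambda\to0$.

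If $R\ge\frac12\min(\pi_0,\pi_1)$, the left side is at most $\inf_sc_s\le2R$. Otherwise an optimal $\gamma$ has $\alpha,\beta<1/2$. Let $\nu_s$ be the product of the distributions $P_{0i}^{1-s}P_{1i}^s/M_i(s)$. As $s$ moves from 0 to 1, $\nu_s[\gamma=1]$ moves continuously from $\alpha$ to $1-\beta$. Fix $s$ at which it equals $1/2$.

For a block $B$ of sensors put $M_B=\prod_{i\in B}M_i$. Let $y$ denote the messages outside $B$, and let $E_y$ be the set of messages within $B$ that give $\gamma=1$. Hölder's inequality gives

$$
\nu_s(E_y)\le\frac{P_0(E_y)^{1-s}}{M_B},\qquad \nu_s(E_y^c)\le\frac{P_1(E_y^c)^s}{M_B}.
$$

Since $\nu_s(y)=P_0(y)^{1-s}P_1(y)^sM_B/M$, a second application gives

$$
\sum_y\nu_s(y)\nu_s(E_y)\nu_s(E_y^c)
\le\frac{\sum_y[P_0(y)P_0(E_y)]^{1-s}[P_1(y)P_1(E_y^c)]^s}{MM_B}
\le\frac{\alpha^{1-s}\beta^s}{MM_B}.
$$

The variance of $\gamma$ under $\nu_s$ is $1/4$, and $c_s\alpha^{1-s}\beta^s\le R$. Therefore, for every partition of the sensors into blocks,

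$$
c_sM\le4R\sum_BM_B^{-1}. \tag{2}
$$

Singleton blocks give $c_sM\mu\le4KR$.

The other bound is immediate if $M\le R$. If $M>R$, scan the sensors and close a block as soon as its product is at most $1/e$. Including the last block, there are at most $1+\log(1/M)\le\log(e/R)$ blocks. Each has $M_B\ge\mu/e$, so (2) gives $c_sM\mu\le4eR\log(e/R)$. ∎

**Theorem IV.2.** Let a network of $K$ sensors have risk $R$ at any prior. One of its rules, when used by each of $K+1$ sensors, has risk at most

$$
4R\min\{K,\ e\log(e/R)\}.
$$

For equal priors and every $n\ge1$,

$$
2R_n^{\rm id}\le\big(8eR_K\log(e/R_K)\big)^{n/(K+1)}. \tag{3}
$$

*Proof.* Since $\min(x,y)\le x^{1-s}y^s$, using $n$ copies of the rule that attains $\mu(s)$ gives risk at most $c_s\mu(s)^n$. Also $\mu(s)^{K+1}\le M(s)\mu(s)$. Both claims follow from Lemma IV.1, with $c_s=1/2$ in (3). ∎

The form of this comparison recalls the extra-bidder theorem of Bulow and Klemperer [15]. Its sharpness is shown in Remark V.1.

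## V. The Maximum Loss at a Given Error Probability

The examples of Section III have extremely small error probabilities. It remains to find how much can be lost at a prescribed level. Define

$$
\Lambda_K(\varepsilon)=\sup\{R_K^{\rm id}/R_K:\ R_K^{\rm id}\ge\varepsilon\},
$$

and let $\Lambda_K^{\rm c}(\varepsilon)\le\Lambda_K(\varepsilon)$ be the supremum over atomless pairs. Write

$$
A=\log\frac1\varepsilon,\qquad z=\frac A{K^2},\qquad g(z)=\log\frac2{1+e^{-2z}}=z-\log\cosh z.
$$

### A. Derivation of the maximum loss

If $R_K^{\rm id}\ge\varepsilon$, then (3) with $n=K$ gives

$$
R_K^{\rm id}/R_K\le4e\,\varepsilon^{-1/K}\log(e/R_K).
$$

It also gives $4\varepsilon^2\le8eR_K\log(e/R_K)$, so $\log(e/R_K)=O(A)$. Hence, uniformly in $K$ and $\varepsilon\le1/2$,

$$
\log\Lambda_K(\varepsilon)\le A/K+\log A+O(1). \tag{4}
$$

This bound is tight for large networks.

**Proposition V.1.** If $A\to\infty$ and $z\to0$, then $\log\Lambda_K^{\rm c}(\varepsilon)\ge(1-o(1))(A/K+\log A)$.

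The largest loss occurs when $K$ is of order $\sqrt A$. Neither (4) nor Theorem III.2 is tight there.

**Proposition V.2.** If $K\to\infty$ and $z\to z_0\in(0,\infty)$, then $\log\Lambda_K(\varepsilon)=Kg(z_0)+o(K)$.

The proofs are given in Appendices B and C. The main theorem can now be stated.

**Theorem V.3.** As $K\to\infty$ and $\varepsilon\to0$ in any manner,

$$
\log\Lambda_K(\varepsilon)=(1+o(1))\left[K\log\frac2{1+\varepsilon^{2/K^2}}+\log\min\Big\{K,\log\frac1\varepsilon\Big\}\right]. \tag{5}
$$

Consequently,

$$
\sup_K\log\Lambda_K(\varepsilon)=(c_*+o(1))\sqrt{\log(1/\varepsilon)},\qquad c_*=\max_{z>0}\frac{g(z)}{\sqrt z}=0.5698\ldots \tag{6}
$$

For $\Lambda_K^{\rm c}$, formula (5) holds when $z\to0$ or $z\to\infty$. In all cases $\log\Lambda_K^{\rm c}$ has the same order as the right side of (5).

*Proof.* By passing to subsequences, assume that $z$ converges in $[0,\infty]$.

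If $z\to\infty$, the bracket in (5) is asymptotic to $K\log2$, as is $\log N_K$. Theorem III.2 gives the upper bound. Proposition III.1 with $\delta=\sqrt\varepsilon$ gives the lower bound with atomless distributions, and its example eventually satisfies $R_K^{\rm id}\ge\varepsilon$.

If $z\to0$, then $Kg(z)\sim A/K$. Also $\log A-\log\min(K,A)=\log^+(A/K)=o(A/K+\log A)$. Thus (4) and Proposition V.1 prove (5) for both $\Lambda_K$ and $\Lambda_K^{\rm c}$.

If $z\to z_0\in(0,\infty)$, Proposition V.2 proves (5). For the atomless case, Proposition V.1 implies that there is $z_1>0$ such that $\log\Lambda_K^{\rm c}(e^{-A'})\ge A'/(2K)$ for all sufficiently large $A'\le z_1K^2$. Take $A'=\min(z_1K^2,A)$. Since $\Lambda_K^{\rm c}$ is nonincreasing in $\varepsilon$, this gives a lower bound of order $K$.

Finally, $Kg(z)=\sqrt A\,g(z)/\sqrt z$, and bounded values of $K$ contribute only $O(1)$ by Theorem III.2. This proves (6). ∎

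The maximum in (6) is attained near $z=0.85$, that is, near $K=1.08\sqrt{\log(1/\varepsilon)}$. By (1), the theorem also holds for every fixed prior and for the minimax risk. Taking $\varepsilon=R_K^{\rm id}$, which tends to zero with $R_K$ by (3), gives

$$
R_K^{\rm id}\le R_K\exp\Big((c_*+o(1))\sqrt{\log(1/R_K)}\Big)\qquad(R_K\to0),
$$

uniformly in $K$, $P_0$ and $P_1$.

*Remark V.1.* No fixed number $c$ of additional sensors can lower the exponent of the logarithm in Theorem IV.2. Take $K=\lceil A\rceil$ in Appendix B. Every rule on the segment $[v,v']$ used there sends 0 with probability at least $1/e$ under both hypotheses. Restricting the risk sum to patterns in which the additional sensors send 0 gives

$$
R_{K+c}^{\rm id}\ge e^{-c}R_K^{\rm id}\ge R_K\big(\log(1/R_K)\big)^{1-o(1)}.
$$

### B. Generalizations

*1) Required number of sensors.* Suppose that $K$ sensors with any message alphabet achieve error $\delta$ at equal priors. By (3), the same error is achieved by

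$$
\left\lceil\Big(1+O\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)\Big)(K+1)\right\rceil
$$

identical sensors as $\delta\to0$, with an absolute implied constant. For parallel networks with equal priors, the factor 4 in [11] is thus replaced by $1+o(1)$.

*2) More than two hypotheses.* Let there be $Q$ hypotheses, and put $T=\binom Q2$. If $K$ sensors have Bayes error $R$, then at most $K+2T-1$ sensors, using at most $T$ distinct rules, achieve error at most $11TR\log(e/R)$. This is a finite, distribution-free version of the grouping theorem of [3], whose linear programming step is reused here.

As in Lemma IV.1, assume positive message probabilities. Each pair of hypotheses, with its original weights, has risk at most $R$. For each pair, the lemma therefore gives an $s$ and a distinguished sensor, the one attaining $\mu$, with $c_sM\mu\le11R\log(e/R)$.

Assign to sensor $i$ the vector in $\mathbb R^T$ of its values $-\log M_i(s)$. Average these vectors over the $K$ sensors and the $T$ distinguished ones. Move the average in the direction $(1,\dots,1)$ to the boundary of their convex hull. By Carathéodory's theorem, the resulting point is a convex combination of at most $T$ of the vectors. Multiply its weights by $K+T$ and round up to obtain the group sizes. Every pairwise Chernoff bound is then at most $11R\log(e/R)$, and the union bound completes the argument.

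*3) Larger alphabets without an additional sensor.* Theorem III.2 has no analogue for ternary messages. Let $K=4$ and

$$
P_0\propto(1,\delta,\delta^2,\delta^3,\delta^6),\qquad P_1\propto(\delta^6,\delta^3,\delta^2,\delta,1).
$$

Describe a quantizer cell by the exponents of $\delta$ in its two probabilities. These depend only on the interval that the cell spans. The spans of any ternary quantizer cover at least two of the four gaps between letters, and two adjacent covered gaps lie in a common span. It therefore suffices to check interval quantizers. Up to reflection, they are:

| Quantizer | Exponents of a pattern of four messages |
|---|---|
| $\{1\},\{2\},\{3,4,5\}$ | $(0,6)+3(2,0)$ |
| $\{1\},\{2,3\},\{4,5\}$ | $3(1,2)+(3,0)$ |
| $\{1\},\{2,3,4\},\{5\}$ | $4(1,1)$ |
| $\{1,2\},\{3\},\{4,5\}$ | $2(0,3)+2(3,0)$ |

Each sum is at most $(6,6)$, so $R_4^{\rm id}=\Omega(\delta^6)$.

Now use the second quantizer once and its reflection three times. Every cell has exponent sum at least 3. A pattern with total at most $(6,6)$ must therefore use $(1,2)$ or $(3,0)$ once, and $(0,3)$ or $(2,1)$ three times, and its total must equal $(6,6)$. This is impossible, because its first coordinate is odd. Hence $R_4=O(\delta^7)$, and the ratio is unbounded.

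## VI. Conclusions

The restriction to identical one-bit rules costs at most a factor $\binom K{\lfloor K/2\rfloor}$, and this value is exact for Bayesian and minimax detection. At error level $\varepsilon$, the worst networks have a size of order $\sqrt{\log(1/\varepsilon)}$, and their loss is given by (6). One additional sensor reduces the worst-case loss to a logarithmic factor for every alphabet.

Two quantities are not determined here. One is the leading constant for atomless distributions when $K$ is of order $\sqrt{\log(1/\varepsilon)}$. The other is the largest difference, as opposed to ratio, of the two risks.

## Appendix A: Proof of Proposition III.1

Put $k=\lfloor K/2\rfloor$ and $n=K-k$. Apply (F3) to $v=(p,m)$ and $v'=(p',m')$, where

$$
p=z\delta^{1/k},\quad m=(\delta/N_K)^{1/n},\quad p'=z^2\delta^{1/(k+1)},\quad m'=\delta^{1/(n-1)},
$$

with $m'=0$ if $n=1$. For large $z$, all four numbers are at most $1/z$. Moreover, $p/p'\le e^{-z}$ and $m'/m\le4e^{-z}$.

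Consider identical sensors at $(1-x)v+xv'$. If $x\ge1/z$, then

$$
P_0[Z\ge k+1]\ge(p'/z)^{k+1}\ge z\delta,\qquad P_1[Z\le k+1]\ge\delta.
$$

If $x\le1/z$, then $P_0[Z\ge k]\ge p^k\ge z\delta$ and

$$
P_1[Z\le k]\ge N_K\big((1-1/z)m\big)^n(1-m)^k\ge\delta(1-1/z)^K.
$$

The first claim follows from (F2).

For the second, put $r=\lceil K/\sqrt z\rceil\le k$. Place $k+1-r$ sensors at $v'$ and the others at $v$, and decide 1 when $Z\ge k+1$. Every set of $k+1$ sensors includes at least $r$ at $v$. Thus, for large $z$,

$$
\alpha\le2^K(p')^{k+1}e^{-zr}\le\delta\big(2z^2e^{-\sqrt z}\big)^K\le\frac{\delta}{zN_K}.
$$

A set of $n$ sensors containing $j$ at $v'$ omits exactly $r-1+j$ of those at $v$. Using $\binom Ki\le z^i(1+1/z)^K$,

$$
\beta\le m^n\sum_j\binom Kj\binom K{r-1+j}(4e^{-z})^j
\le\frac\delta{N_K}\Big[z^{1/\sqrt z}(1+1/z)(1+4ze^{-z})\Big]^K.
$$

The bracket tends to 1 as $z\to\infty$. ∎

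## Appendix B: Proof of Proposition V.1

All inequalities below hold sufficiently far along the sequence. Put $a=A/K$ and $G=a+\log A$. Then $G\to\infty$ and $G=o(\sqrt A)$. Choose integers $k$ with

$$
G=o(k),\qquad k=o(\sqrt A),\qquad \log k=o(G),
$$

for example $k=\big\lfloor G\min\{G,(\sqrt A/G)^{1/2}\}\big\rfloor$. In particular, $k=o(K)$.

*Construction.* For identical sensors with miss probability $y$, write

$$
F_j(y)=P_1[Z\le j]=y^K\sum_{i\le j}\binom Kiw(y)^i,\qquad w(y)=\frac{1-y}y.
$$

This is increasing in $y$. Set $m'=e^{-a}$, $W=Kw(m')$ and $\delta=F_k(m')$. Since $e^G/(1+a)\le W\le e^G$, it follows that $\log W\sim G$. Also $2\varepsilon\le\delta\le\varepsilon(k+1)W^k$, so $\log(1/\delta)\sim A$.

Apply (F3) to $v=(p,m)$ and $v'=(p',m')$, where

$$
m=m'e^{4G/K},\qquad p=\frac{2k}K\delta^{1/(k-1)},\qquad p'=\frac{4k}K\delta^{1/k}.
$$

Here $Kp'\to0$ and $p/p'\le\delta^{1/k^2}$. Both are valid operating points, since $1-m\ge1-e^{-a/2}\ge1/(3K)$.

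*Identical rules.* Consider $(1-x)v+xv'$. If $x\ge1/2$, then

$$
P_0[Z\ge k]\ge\Big(\frac{Kp'}{2k}\Big)^k(1-Kp')\ge\delta,\qquad P_1[Z\le k]\ge\delta.
$$

If $x\le1/2$, the same estimate with $p$ gives $P_0[Z\ge k-1]\ge\delta$. The miss probability is at least $y=\sqrt{mm'}=m'e^{2G/K}$. The derivative of $\log(e^u-1)$ is at most $1+1/u$, so

$$
k\log\frac{w(m')}{w(y)}\le2Gk\Big(\frac1K+\frac2A\Big)=o(G).
$$

Since $F_k(m')\le(1+W)F_{k-1}(m')$,

$$
F_{k-1}(y)\ge e^{2G-o(G)}F_{k-1}(m')\ge\frac{e^{2G-o(G)}\delta}{1+W}\ge\delta.
$$

By (F2), $R_K^{\rm id}\ge\delta/2\ge\varepsilon$.

*Non-identical rules.* Fix $\theta\in(0,1/4)$. Place $\lfloor\theta K\rfloor$ sensors at $v$ and the others at $v'$. Decide 1 if $Z>k$, or if $Z=k$ and at least $\theta k/2$ of the alarms come from sensors at $v$. Then

$$
\alpha\le\frac{(Kp')^{k+1}}{(k+1)!}+\frac{(Kp')^k}{k!}\Big(\frac p{p'}\Big)^{\theta k/2}
\le(4e)^{k+1}\delta\big(\delta^{1/k}+\delta^{\theta/(2k)}\big)\le\delta e^{-G},
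$$

because $k=o(A/k)$ and $G=o(k)$.

Under $\mathcal H_1$, each pattern is at most $e^{4\theta G}$ times as likely as it would be with all sensors at $v'$. In that reference network, comparison of consecutive binomial terms gives $F_{k-1}(m')\le2k\delta/W$. Conditionally on $Z=k$, the number of alarms in the $\lfloor\theta K\rfloor$ designated positions is hypergeometric with mean $(\theta-o(1))k$.

Hoeffding's inequality [16] bounds the probability of a downward deviation of $\lambda k$ by $e^{-2\lambda^2k}$. Therefore

$$
\beta\le e^{4\theta G}\delta\big(2k/W+e^{-\theta^2k/4}\big)=\delta e^{-(1-4\theta-o(1))G}.
$$

Since $\theta$ is arbitrary, the proposition follows. ∎

## Appendix C: Proof of Proposition V.2

For $0<\delta<1$, define $q_\delta(0)=0$ and

$$
q_\delta(j)=\Big(\delta\Big/\binom Kj\Big)^{1/j},\qquad1\le j\le K.
$$

This increases with $j$, because $\binom Kj^{1/j}$ is the geometric mean of the first $j$ terms of the decreasing sequence $(K-i+1)/i$. Also $\delta^{1/j}/K\le q_\delta(j)\le\delta^{1/K}$.

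### 1) Lower bound on the loss

Put $\delta=4\varepsilon$, $k=\lfloor K/2\rfloor$, $n=K-k$, and

$$
v=(p,m)=(q_\delta(k),q_\delta(n)),\qquad v'=(p',m')=(q_\delta(k+1),q_\delta(n-1)).
$$

All four entries are exponentially small in $K$. On three letters, take

$$
P_0=(1-p',\ p'-p,\ p),\qquad P_1=(m',\ m-m',\ 1-m).
$$

Up to relabeling, the nonconstant rules are $v$, $v'$ and the indicator of the middle letter. For identical sensors, the respective events $Z=k$, $Z=k+1$ and $Z=0$ have probability at least $\delta/2$ under both hypotheses. Thus $R_K^{\rm id}\ge\varepsilon$.

Place $k$ sensors at $v'$ and $n$ at $v$, and decide 1 when $Z\ge k+1$. With $w=\max(p/p',m'/m)\to e^{-4z_0}$, the union bound gives

$$
\alpha\le(p')^{k+1}\sum_j\binom nj\binom k{j-1}w^j,\qquad
\beta\le m^n\sum_j\binom nj\binom kjw^j.
$$

Both sums are at most $(1+\sqrt w)^K$, and both prefactors equal $\varepsilon2^{-K}e^{o(K)}$. Hence $R_K\le\varepsilon e^{-Kg(z_0)+o(K)}$.

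### 2) Upper bound on the loss

Let $H$ be the binary entropy and $J(\eta)=\log2-H((1-\eta)/2)$. The following lemma is proved in Appendix D.

**Lemma C.1.** Let $t,\eta\in(0,1)$ and $f\in[0,1]$. There are $b\in\{0,1\}$ and binary variables $U,V$, with means $f,t$, such that the mutual information satisfies $I(U;V)\le J(\eta)$ and

$$
\mathbb E[(b-U)V]\le(1-\eta)t^2,\qquad \mathbb E[(U-b)(1-V)]\le(1-\eta)(1-t)^2.
$$

It will be shown that, if $R_K^{\rm id}\ge\varepsilon$, every network has

$$
R\ge\varepsilon e^{-Kg(z_0)-o(K)}. \tag{7}
$$

This suffices. To see why, put $\varepsilon'=R_K^{\rm id}$ and pass to a subsequence on which $K^{-2}\log(1/\varepsilon')\to z'\le z_0$. If $z'>0$, apply (7) to $\varepsilon'$ and use $g(z')\le g(z_0)$. If $z'=0$, (4) bounds the logarithm of the ratio by $o(K)$.

*Step 1: Reduction to integer labels.* Consider $K$ copies of rule $i$, and let $k_i$ be the largest $j$ with $P_0[Z\ge j]\ge\varepsilon$. The test $Z>k_i$ has $\alpha<\varepsilon$ and $\alpha+\beta\ge2\varepsilon$. Hence $P_1[Z\le k_i]\ge\varepsilon$. Writing $q=q_\varepsilon$, union bounds give

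$$
p_i\ge q(k_i),\qquad m_i\ge q(K-k_i).
$$

By (F1), equality may be assumed. All these probabilities are then at most $e^{-zK}$. For large $K$,

$$
R\ge\frac14\sum_S\min\Big\{\prod_{i\in S}p_i,\ \prod_{i\notin S}m_i\Big\}. \tag{8}
$$

Order the labels decreasingly. Let $h$ be the largest index with $k_h\ge h$, or zero if there is none. Then $k_i\ge h$ for $i\le h$, and $k_i\le h$ for $i>h$. The term $S=\{1,\dots,h\}$ gives $R\ge\varepsilon/\big(4\binom Kh\big)$.

Pass to a subsequence with $h/K\to t$. If $t\in\{0,1\}$, the last bound proves (7). Assume from now on that $0<t<1$.

*Step 2: Widely spread labels.* Put $D=\lceil K^{1/3}\rceil$. Call a sensor high if $k_i>h+D$, and low if $k_i<h-D$.

Suppose at least $K^{3/4}$ sensors are high. At least $K-h\ge K^{3/4}$ sensors have $k_i\le h$. Thus, for each $s\in(0,1)$, at least $K^{3/4}$ sensors satisfy

$$
|k_i-K(1-s)|\ge D/2. \tag{9}
$$

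The same holds if at least $K^{3/4}$ sensors are low.

Every sensor has $M_i(s)^K\ge\varepsilon/2$, because for $K$ copies of it the event $Z=k_i$ has at least this probability under both hypotheses. If $k_i\ge K(1-s)+D/2$, then more strongly

$$
M_i(s)\ge\frac{p_i^{1-s}}2\ge\frac{e^{-(1-s)A/k_i}}{2K}\ge\varepsilon^{1/K}\frac{e^{zD/2}}{2K}.
$$

The other case of (9) gives the same bound, using $m_i^s$. Lemma IV.1 now yields

$$
8KR\ge(\varepsilon/2)^{1+1/K}\Big(\frac{e^{zD/2}}{2K}\Big)^{K^{3/4}}.
$$

The last factor is $\exp(\Omega(K^{13/12}))$, whereas $\varepsilon^{1/K}=e^{-O(K)}$. Hence $R\ge\varepsilon$ eventually, which proves (7) in this case.

*Step 3: A coupling for concentrated labels.* It remains to treat fewer than $K^{3/4}$ high sensors and fewer than $K^{3/4}$ low sensors. Let $\mathcal I$ contain all the other sensors, let $K'=|\mathcal I|$, and let $n_+$ count the high ones. Put

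$$
t'=(h-n_+)/K'\to t,\qquad d_i=k_i-h.
$$

Let $\iota$ be uniform on $\mathcal I$. Write $\mathbb Ed_\iota=l_0+f$, with $l_0$ an integer and $0\le f<1$.

There is a binary variable $U$ of mean $f$, coupled with $\iota$, such that

$$
\mathbb E[d_\iota\mid U]=l_0+U. \tag{10}
$$

Indeed, the independent coupling gives $\mathbb E[(d_\iota-l_0)U]=f^2\le f$. Consider next the coupling that assigns $U=1$ to the largest values of $d_\iota$. By integrality, either $d_\iota-l_0\ge1$ on $\{U=1\}$ or $d_\iota-l_0\le0$ on $\{U=0\}$. In both cases the expectation is at least $f$. A mixture of the two couplings gives exactly $f$, which implies (10).

Fix $\eta=\tanh z_0$. Generate $V$ from $U$ as in Lemma C.1, with mean $t'$ and conditionally independently of $\iota$. Put $l=l_0+b$ and $r_i=\Pr[V=1\mid\iota=i]$. Then $|l|\le D+1$. By (10) and data processing,

$$
\begin{aligned}
\sum_{\mathcal I}r_i&=h-n_+,&\quad \sum_{\mathcal I}H(r_i)&\ge K'\big(H(t')-J(\eta)\big),\\
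\sum_{\mathcal I}r_i(l-d_i)&\le K'(1-\eta)t'^2,&\quad \sum_{\mathcal I}(1-r_i)(d_i-l)&\le K'(1-\eta)(1-t')^2.
\end{aligned}
$$

*Step 4: Counting ambiguous patterns.* Form a random subset of $\mathcal I$ by including each $i$ independently with probability $r_i$. Its size and its negative log-probability have variance $O(K)$. The sums of $l-d_i$ over the subset and over its complement have variance $O(KD^2)$.

By Chebyshev's inequality, with probability at least $1/2$ the first two quantities are within $K^{3/5}$ of their means and the last two are within $K^{9/10}$. There are therefore at least $e^{K(H(t)-J(\eta))-o(K)}$ such subsets.

Add all high sensors to each subset. Then add or remove $O(K^{3/5})$ elements of $\mathcal I$ to make its size exactly $j=h+l$. This map is at most $e^{o(K)}$-to-one, and it changes the sums by $O(K^{3/5}D)=o(K)$. It produces at least $e^{K(H(t)-J(\eta))-o(K)}$ sets $S$ of size $j$, containing all high and no low sensors, with

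$$
\sum_{S\cap\mathcal I}(j-k_i)\le K(1-\eta)t^2+o(K),\qquad
\sum_{\mathcal I\setminus S}(k_i-j)\le K(1-\eta)(1-t)^2+o(K). \tag{11}
$$

The increments of $n\mapsto n^{-1}\log\binom Kn$ are $O(1/K)$ when $n/K$ stays away from 0 and 1. Thus, uniformly for $i\in\mathcal I$,

$$
\log q(k_i)=\log q(j)-\frac A{j^2}(j-k_i)+O(D^2/K).
$$

High sensors have $q(k_i)\ge q(j)$. Since $A/j^2\to z_0/t^2$ and $q(j)^j=\varepsilon/\binom Kj$, (11) gives

$$
\prod_{i\in S}p_i\ge\varepsilon\exp\{-KH(t)-Kz_0(1-\eta)-o(K)\}.
$$

The same argument with $K-j$ gives the same bound for $\prod_{i\notin S}m_i$. Summing in (8),

$$
R\ge\varepsilon\exp\{-K[J(\eta)+z_0(1-\eta)]-o(K)\}.
$$

Finally, $J(\tanh z_0)=z_0\tanh z_0-\log\cosh z_0$. The bracket therefore equals $g(z_0)$, which proves (7). ∎

## Appendix D: Proof of Lemma C.1

Put $\rho=1-\eta$, $\bar t=1-t$ and $w=t\bar t$. Let $V$ have mean $t$, and define $U^*$ by

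$$
\Pr[U^*=0\mid V=1]=\rho t,\qquad \Pr[U^*=1\mid V=0]=\rho\bar t.
$$

Its mean is $f^*=\eta t+\rho\bar t$.

If $f\le f^*$, obtain $U$ by independently changing ones of $U^*$ to zero with the appropriate probability, and take $b=0$. If $f>f^*$, change zeros to one instead, and take $b=1$. In each case one of the two required expectations is nonpositive. The other is at most $\rho\bar t^2$ or $\rho t^2$, respectively.

By data processing, it remains to prove that

$$
\Delta(\eta)=J(\eta)-I(U^*;V)=J(\eta)-H(f^*)+tH(\rho t)+\bar tH(\rho\bar t)
$$

is nonnegative. Direct calculation gives $\Delta(0)=\Delta'(0)=0$, $\Delta(1)=\log2-H(t)\ge0$, and

$$
\Delta''(\eta)=(1-4w)\left[\frac1{\eta\rho+(\eta-\rho)^2w}-\frac1{\rho(2-\rho)(\eta+\rho^2w)}\right].
$$

Here $1-4w\ge0$. The second denominator minus the first equals

$$
\rho\eta^2+2w\eta\rho^2-w\eta^4=\eta^4\Big(\frac\rho{\eta^2}+\frac{2w\rho^2}{\eta^3}-w\Big).
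$$

The last factor decreases in $\eta$, so $\Delta$ is first convex and then concave. It is nonnegative on the convex part by its initial conditions. It is nonnegative on the concave part because it is nonnegative at both ends. ∎
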